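\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mreg}{M_{\rm reg}}

\title{Structure from Voltage Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-linear dimensionality reduction replaces each data point by a few coordinates, and distorts distances in doing so. Bhattacharjee, Cloninger, Freund and Oslandsbotn proposed to use as coordinates the voltages that a few landmarks induce on a grounded resistor graph. They suggested that $d+1$ landmarks should locate a point on a $d$-dimensional manifold.

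We prove that on every smooth closed manifold, with any smooth positive sampling density, $d+1$ generic voltages determine the geometry itself. From the $n\times(d+1)$ table of voltages, without the data or the graph, a polynomial-time algorithm recovers almost all geodesic distances and almost all edges. The typical degree $N$ of the graph may lie anywhere in the range $\log n\ll N\ll n^{2/(d+2)}$.

This information is absent from the large sample limit of the voltages. It is carried by their sampling fluctuations, whose law we compute. The result is sharp in two ways. It holds whenever the voltages are accurate to $o(N^{-1/2})$ in the energy norm, and it fails whenever the allowed error is much larger than $N^{-1/2}$. It also fails if $d+1$ is replaced by $d$.
\end{abstract}

\section{Introduction}
A low-dimensional representation of a point cloud is useful to the extent that it retains the structure of the cloud. Methods built on the graph Laplacian, such as Laplacian eigenmaps \cite{BN}, keep nearby points together but stretch the underlying manifold by an unknown amount that varies with position and direction. The usual remedies are to keep many more coordinates, or to go back to the graph and measure the stretch.

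Bhattacharjee et al.~\cite{SFV} introduced a particularly cheap representation. Nearby data points are joined by resistors, and every point is connected to a common ground. A small region around a landmark is held at voltage one, and the resulting voltage is used as a coordinate. They proved convergence at a fixed kernel bandwidth, and showed that $d+1$ voltages give an approximately injective map of the uniformly sampled $d$-sphere. They suggested that $d+1$ landmarks identify locations on any $d$-manifold, and left general manifolds open.

We ask how much of the structure can be read from the voltages alone. The large sample limit gives a discouraging answer. A map to $\R^{d+1}$ usually has self-intersections, and $d+1$ functions are too few to determine the $d(d+1)/2$ entries of a metric tensor. In fact, the limiting voltages do not even determine the volume of the manifold.

The voltages on a finite sample contain more. Kirchhoff's law places each point, in voltage coordinates, essentially at the mean of its neighbors. This amplifies the accidental clumps in the sample, by a factor that depends on their \emph{intrinsic} size. The embedded cloud therefore has a texture, and the stretch of the embedding can be read from the stretch of the texture.

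The paper makes the following contributions.
\begin{itemize}
\item We find the law of this texture. At the scale of one edge, the density fluctuations of the embedded cloud are Gaussian with an explicit, universal spectrum (Theorem~\ref{thm:fluct}).
\item We show that $d+1$ voltages determine geodesic distances and edges on an arbitrary closed manifold, including those that do not embed in $\R^{d+1}$ (Theorem~\ref{thm:main}).
\item We show that neither the number of voltages nor the required accuracy can be improved in that theorem (Theorems~\ref{thm:few} and~\ref{thm:coarse}).
\item We show that Laplacian eigenmaps reveal their own distortion in the same way (Corollary~\ref{cor:eig}).
\end{itemize}

Section~\ref{sec:setup} defines the model and Section~\ref{sec:outline} states the main results. Section~\ref{sec:analysis} analyzes the fluctuations, with proofs in Appendix~\ref{app:analysis}. Section~\ref{sec:recover} gives the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:comp} and~\ref{sec:future} discuss computation and open questions.

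\subsection{Relations to earlier work}
\subsubsection*{Related work on the geometry of embeddings}
\begin{itemize}
\item \textbf{Many coordinates.} Eigenfunctions and heat kernels give local charts of bounded distortion \cite{JMS} and almost isometric embeddings \cite{Por}. For the latter, the number of coordinates depends on the geometry and on the tolerance. Here it depends on neither.
\item \textbf{Side information.} Perrault-Joncas and Meil\u a \cite{PM} correct an embedding by computing its metric from the graph Laplacian. Singer and Coifman \cite{SC} obtain a metric from short bursts of a diffusion. We estimate the same tensor from the embedded points only, and then use shortest paths as in Isomap \cite{Iso}.
\item \textbf{Interior data for elliptic equations.} Bal and Uhlmann \cite{BU} recover a general elliptic operator, up to gauge, from $d(d+3)/2$ suitable solutions. That count is quadratic in $d$, and Theorem~\ref{thm:coarse} shows that a quadratic count is unavoidable for limiting voltages.
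\item \textbf{Shape from texture.} Inferring a deformation from the anisotropy of a deformed random field is an established idea \cite{CM,AS}. A smooth image of an i.i.d.\ sample is again i.i.d., so it has no such anisotropy. Our point is that the graph creates one.
\end{itemize}

\subsubsection*{Related work on random geometric graphs}
Geometry can be recovered from the adjacency matrix of a random geometric graph \cite{DDHM,HJM}. In our setting that matrix is unknown. Recovering a graph from resistances or node embeddings is studied in \cite{HMMT,CMST,NHD}. We know of no earlier guarantee that recovers the metric from a number of voltages or eigenvectors linear in $d$.

The displacement of points in harmonic coordinates is the \emph{corrector} of homogenization theory; see \cite{FGG} for point processes. Garc\'ia Trillos, Li and Venkatraman \cite{GLV} use ideas from that theory to bound eigenvector errors in the energy norm. Our preliminary estimates are of the same type, and use interpolation in the manner of \cite{BIK}.

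\section{Grounded Resistor Graphs over Manifolds}\label{sec:setup}
\subsection{The voltage table}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. Let $\mu$ be a probability measure with smooth density $p>0$, and let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$. Write $d_{ij}$ for the geodesic distance from $X_i$ to $X_j$. We use the radial kernel $k_{ij}=\one(d_{ij}\le r)$ with $r=r_n$, so that degrees have order $N=nr^d$. Throughout,
\begin{equation}\label{eq:regime}
N/\log n\to\infty,\qquad Nr^2\to0 .
\end{equation}
Equivalently, $\log n\ll N\ll n^{2/(d+2)}$.

Let $\B\subset\R^d$ be the unit ball, put $c_d=|\B|/(2(d+2))$, and fix $\rho>0$. For a scalar or vector valued function $u$ on the nodes, define
\[
\E(u)=\frac1{2c_d\,nNr^2}\sum_{i,j}k_{ij}|u_i-u_j|^2+\frac\rho n\sum_i|u_i|^2,
\qquad
(L_nu)_i=\frac1{c_dNr^2}\sum_jk_{ij}(u_j-u_i).
\]
Up to a constant factor, $\E$ is the energy of \cite{SFV} with ground constant $\rho_g=2c_dr^{d+2}\rho$. Its bilinear form is $\E(u,w)=\frac1n\sum_iw_i\cdot(\rho u-L_nu)_i$.

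\begin{definition}[Voltage table]
The sources $B_1,\dots,B_m\subset M$ are disjoint, smoothly embedded closed balls, independent of $n$. The voltage $v_{n,\alpha}$ minimizes $\E$ among functions equal to one at the nodes in $B_\alpha$. The voltage table $V_n\in\R^{n\times m}$ has these voltages as columns. A table $Y$ with rows $Y_i$ is \textbf{$\delta$-accurate} if $\E(Y-V_n)\le\delta^2$.
\end{definition}

The error $Y-V_n$ may depend arbitrarily on the sample. Outside its source, each voltage satisfies Kirchhoff's law $L_nv_{n,\alpha}=\rho v_{n,\alpha}$.

Constants $C,c>0$ never depend on $n$, and $O_P,o_P$ denote bounds in probability. By \eqref{eq:regime} and Chernoff's inequality, $M$ can be divided into cells of diameter $o(r)$ such that, with probability tending to one, every cell holds $(1+o(1))n\mu(\text{cell})$ sample points. \emph{We use the consequences of this event without further mention.} On it, balls of radius $t\in[cr,\operatorname{diam}M]$ hold a number of points comparable to $nt^d$. Also, sums of Riemann integrable functions at scale $r$ agree with the corresponding integrals up to $o(N)$.

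\subsection{The limiting voltage and general position}
Let $Lf=p^{-1}\operatorname{div}(p^2\nabla f)$. For smooth $f$, Taylor expansion gives
\begin{equation}\label{eq:Lr}
L_rf(x):=\frac1{c_dr^{d+2}}\int_{B(x,r)}(f(y)-f(x))\,d\mu(y)=Lf(x)+O(r).
\end{equation}
The limiting voltage $v_\alpha$ equals one on $B_\alpha$ and solves $Lv_\alpha=\rho v_\alpha$ outside. It is Lipschitz on $M$. Outside $B_\alpha$ it is smooth up to the boundary, and $0<v_\alpha<1$. Put
\[
V=(v_1,\dots,v_m),\qquad \Gamma=DV\,DV^{\top}=\big(\langle\nabla v_\alpha,\nabla v_\beta\rangle\big)_{\alpha\beta}.
\]
The matrix $\Gamma$ describes the metric in voltage coordinates. A subscript $-\alpha$ deletes coordinate $\alpha$ of a vector, or row and column $\alpha$ of a matrix.

\begin{definition}[General position]
A family of $m=d+1$ sources is in general position if:
\begin{itemize}
\item[(G1)] $V_{-\alpha}$ is injective and has rank $d$ on a neighborhood of $B_\alpha$, for each $\alpha$;
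\item[(G2)] if $x\ne y$ lie outside the sources and $V(x)=V(y)$, then the ranges of $DV(x)$ and $DV(y)$ together span $\R^{d+1}$;
\item[(G3)] the set $\Sigma$ of points outside the sources where $DV$ has rank less than $d$ has zero $(d-1)$-dimensional Hausdorff measure.
\end{itemize}
\end{definition}

These conditions hold for small, slightly irregular balls around random landmarks. Fix smooth functions $f_1,f_2,\dots$ with dense span in $C(S^{d-1})$ and $\|f_j\|_{C^j}\le2^{-j-1}$. They may be as small as we like.

\begin{proposition}\label{prop:generic}
For every $(M,g,\mu,\rho)$, almost every $(y_1,\dots,y_{d+1})\in M^{d+1}$ and all sufficiently small $r_s>0$, the following holds. If the $t_{\alpha j}$ are independent and uniform on $[-1,1]$, then the sources
\[
B_\alpha=\Big\{\exp_{y_\alpha}(s\theta):\ |\theta|=1,\ 0\le s\le r_s\Big(1+\sum_jt_{\alpha j}f_j(\theta)\Big)\Big\}
\]
are almost surely in general position.
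\end{proposition}

The proof is in Appendix~\ref{app:generic}. Call $x$ \emph{regular} if $V$ is smooth near $x$, $DV(x)$ has rank $d$, and $V^{-1}(V(x))=\{x\}$. The set $\Mreg$ of regular points is open. In general position it has full measure. Indeed, $B_\alpha=\{v_\alpha=1\}$, so (G1) excludes double points in the sources, and by (G2) the remaining double pairs form a manifold of dimension $d-1$.

\section{Outlining the results}\label{sec:outline}
We call an array $\hat d(i,j)$ \emph{$\varepsilon$-correct} if there is a set $\mathcal I$ of at least $(1-\varepsilon)n$ rows with $|\hat d(i,j)-d_{ij}|\le\varepsilon$ for all $i,j\in\mathcal I$. Let $\mathcal N(i)=\{j:k_{ij}=1\}$.

The algorithm of Section~\ref{sec:recover} receives a table $Y$ and the number $r$, which sets the unit of length. It returns distances $\hat d(i,j)$ and neighbor sets $\hat{\mathcal N}(i)$. It has five tuning parameters $\tau,b,t,R^{-1},s$. We call the tuning \emph{sufficiently fine} if each parameter is below a threshold that depends on the model, on $\varepsilon$ and on the preceding parameters. The thresholds do not depend on $n$.

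\begin{theorem}[Recovery from $d+1$ voltages]\label{thm:main}
Take $d+1$ sources in general position, $\varepsilon>0$, and a sufficiently fine tuning. Let $Y$ be $\delta_n$-accurate, where $\delta_n=o(N^{-1/2})$. With probability tending to one, $\hat d$ is $\varepsilon$-correct, and $|\hat{\mathcal N}(i)\,\triangle\,\mathcal N(i)|\le\varepsilon N$ for all but $\varepsilon n$ rows $i$.
\end{theorem}

Since $|\mathcal N(i)|/N=|\B|\,p(X_i)+o(1)$, the sampling density is recovered as well.

\begin{theorem}[Fewer voltages fail]\label{thm:few}
Let $m\le d$, and suppose that $DV$ has rank $m$ at some point off the source boundaries. There are $\varepsilon>0$, $\delta_n=o(N^{-1/2})$ and $\delta_n$-accurate tables on which every algorithm is $\varepsilon$-correct with probability tending to zero. This holds even if the algorithm knows $(M,g,\mu,\rho)$ and the sources.
\end{theorem}

By (G1), the rank assumption holds for any $m\le d$ members of a family in general position.

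\begin{theorem}[Coarser voltages fail]\label{thm:coarse}
Take any $m\le d(d+1)/2$ sources. There is a smooth metric $g'$, with different total volume, such that $(M,g',\mu)$ has the same limiting voltages as $(M,g,\mu)$. On the same sample, its table $V_n'$ and energy $\E'$ satisfy
\[
\E'(V_n-V_n')=O_P(1/N).
\]
Hence, if $\delta_n\sqrt N\to\infty$, the table $V_n$ is $\delta_n$-accurate for both metrics with probability tending to one. For small $\varepsilon$, with probability tending to one no array is $\varepsilon$-correct for both.
\end{theorem}

Theorem~\ref{thm:coarse} includes $m=d+1$ for every $d\ge2$, so $N^{-1/2}$ is the accuracy threshold for Theorem~\ref{thm:main}.

\paragraph{The spectrum.} For $\xi\in\R^d$ define
\begin{equation}\label{eq:S}
\lambda(\xi)=\int_\B(1-\cos\xi\cdot u)\,du,\qquad
S(|\xi|)=\Big(1+\frac{\xi\cdot\nabla\lambda(\xi)}{\lambda(\xi)}\Big)^2 .
\end{equation}
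The function $S$ is bounded and continuous. From $\lambda(\xi)=c_d|\xi|^2\big(1-\frac{|\xi|^2}{4(d+4)}+O(|\xi|^4)\big)$ we get
\begin{equation}\label{eq:Sexp}
S(t)=9-\frac{3t^2}{d+4}+O(t^4).
\end{equation}
We will show that a density wave with intrinsic frequency $\xi/r$ has its variance multiplied by $S(|\xi|)$ in the table. The value $9$ has an informal explanation. The conductivity is $p^2$, so a long wave that raises the density by one percent lowers the voltage drop across it by two percent. The embedded density then rises by three percent.

\section{Analysis of the voltage table}\label{sec:analysis}
\subsection{Convergence in energy}
The first lemma turns an energy bound into a Lipschitz bound at most nodes.

\begin{lemma}\label{lem:interp}
For every function $w$ on the nodes there are a smooth function $\tilde w$ on $M$ and numbers $D_i\ge0$ such that $|w_i-w_j|\le(d_{ij}+r)(D_i+D_j)$ for all $i,j$, and
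\[
\|\tilde w\|_{W^{1,2}}^2+\frac1{nr^2}\sum_i|w_i-\tilde w(X_i)|^2+\frac1n\sum_iD_i^2\le C\,\E(w).
\]
\end{lemma}

In the regime \eqref{eq:regime}, $L_nf$ does not converge pointwise. It does converge against functions of bounded energy.

\begin{lemma}\label{lem:consist}
For smooth $f$, \ $\displaystyle\sup_{\E(w)\le1}\Big|\frac1n\sum_iw_i\,(L_nf-Lf)(X_i)\Big|=O_P(N^{-1/2})$.
\end{lemma}

\begin{proposition}\label{prop:energy}
Fix a neighborhood of the source boundaries. At the nodes, $V_n=V+e+z$, where $\E(e)=O_P(1/N)$, $\max_i|z_i|\le Cr$, and $z$ vanishes outside that neighborhood.
\end{proposition}

\subsection{The law of the fluctuations}
\begin{definition}[Nearly harmonic tables]
Let $V:M\to\R^m$ be any Lipschitz map for which almost every point is regular. Tables $Y$ are nearly harmonic with limit $V$ if every compact $K\subset\Mreg$ has a neighborhood $U$ such that:
\begin{itemize}
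\item[(H1)] $Y=V+e+z$, where $\E(e)=O_P(1/N)$, $\max_i|z_i|\le Cr$, and $z=0$ in $U$;
\item[(H2)] the net currents $I_j=r^{-1}\sum_lk_{jl}(Y_l-Y_j)$ satisfy $\frac1n\sum_{X_j\in U}|I_j|^2=o_P(N)$.
\end{itemize}
\end{definition}

The tables in Theorem~\ref{thm:main} are nearly harmonic. Choose $U$ at positive distance from the source boundaries. Proposition~\ref{prop:energy} gives (H1). For the exact table, Kirchhoff's law gives $I_j=O(Nr)=o(\sqrt N)$ in $U$. By Cauchy--Schwarz, the currents of $Y-V_n$ have mean square at most $CN^2\delta_n^2=o(N)$, which gives (H2).

The error $e$ can be much larger than the length of an edge. Even so, rows that are close in the table almost always come from points that are close on $M$.

\begin{lemma}\label{lem:local}
Let $Y$ be nearly harmonic, $K\subset\Mreg$ compact and $R_0>0$. Let $i$ be an independent, uniformly random index, and put $\eta_j=(e_j-e_i)/r$. There is $C_0$ such that, on the event $X_i\in K$,
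\[
\#\{j:|Y_j-Y_i|\le R_0r,\ d_{ij}>C_0r\}=O_P(1),\qquad
\Theta^2:=\sum_j\frac{|\eta_j|^2}{(1+d_{ij}/r)^{d+3}}=O_P(1).
\]
\end{lemma}

For an odd function $h\in C_c^\infty(\R^m)$, define the statistic
\begin{equation}\label{eq:T}
T_i=\frac{\sum_jh\big((Y_j-Y_i)/r\big)}{\big(\sum_jh\big((Y_j-Y_i)/r\big)^2\big)^{1/2}} .
\end{equation}
Undefined expressions are set to zero, here and below. If the rows were the limiting values $V(X_i)$, then $T_i$ would be asymptotically standard normal, whatever the metric.

\begin{theorem}[Fluctuation law]\label{thm:fluct}
Let $Y$ be nearly harmonic with limit $V$. Suppose that $H_x=h\circ DV(x)$ is not identically zero on $T_xM$, for almost every $x$. Define
\[
\sigma_h(x)^2=\frac{\int|\hat H_x(\xi)|^2\,S(|\xi|)\,d\xi}{\int|\hat H_x(\xi)|^2\,d\xi},
\]
with the Fourier transform taken in orthonormal coordinates on $T_xM$. Then the empirical measure of the pairs $(X_i,T_i)$ converges weakly, in probability, to the law of $(X,\sigma_h(X)Z)$. Here $X\sim\mu$ and $Z$ is an independent standard normal variable.
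\end{theorem}

\section{Recovering the geometry using $d+1$ voltages}\label{sec:recover}
\subsection{Recovering the metric tensor}
Fix an even $\varphi\in C_c^\infty(\R^m)$ with $\varphi\ge0$ and $\varphi(0)>0$. Draw $m(m+1)/2$ Gaussian vectors $\omega\in\R^m$ and keep them fixed. Almost surely a symmetric matrix $G$ is determined by the numbers $\omega^\top G\omega$. By Fubini's theorem, almost surely each $\omega$ also satisfies $DV(x)^\top\omega\ne0$ for almost every $x$.

\paragraph{Stage 1 (parameters $t,R,s$).} For each $\omega$, compute \eqref{eq:T} with $h(y)=\sin(t\,\omega\cdot y)\,\varphi(y/R)$. Define the symmetric matrices $\hat\Gamma_i$ by
\[
\hat S_i(\omega)=-2\log\frac{\sum_l\varphi((Y_l-Y_i)/s)\cos T_l}{\sum_l\varphi((Y_l-Y_i)/s)},
\qquad
\omega^\top\hat\Gamma_i\,\omega=\frac{d+4}{3t^2}\big(9-\hat S_i(\omega)\big).
\]
Write $P_i=(Y_i,\hat\Gamma_i)$ and $P(x)=(V(x),\Gamma(x))$.

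\begin{proposition}\label{prop:metric}
Let $Y$ be nearly harmonic with limit $V$, and let $\varepsilon_1>0$. Choose $t,R^{-1},s$ sufficiently small, in this order. With probability tending to one, $|P_i-P(X_i)|\le\varepsilon_1$ for all but $\varepsilon_1n$ rows.
\end{proposition}

\begin{proof}
By (H1), $Y_i-V(X_i)$ tends to zero in mean square. The weights $\varphi((\cdot-y)/s)$ are equicontinuous, and $\mathbb E\cos(\sigma Z)=e^{-\sigma^2/2}$. So Theorem~\ref{thm:fluct} shows that, for all but $o_P(n)$ rows, $\hat S_i(\omega)$ is within $o(1)$ of
\[
-2\log\frac{\int\varphi((V(y)-V(x))/s)\,e^{-\sigma_h(y)^2/2}\,d\mu(y)}{\int\varphi((V(y)-V(x))/s)\,d\mu(y)},\qquad x=X_i .
\]
Let $x$ be regular, with $A=DV(x)$ and $A^\top\omega\ne0$. As $s\to0$ the weights concentrate at $x$, so this expression tends to $\sigma_h(x)^2$. Now $H_x(u)=\sin(tA^\top\omega\cdot u)\varphi(Au/R)$. As $R\to\infty$, the normalized measure $|\hat H_x|^2d\xi$ concentrates at $\pm tA^\top\omega$, so $\sigma_h(x)^2\to S(t|A^\top\omega|)$. Finally, by \eqref{eq:Sexp},
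\[
\frac{d+4}{3t^2}\big(9-S(t|A^\top\omega|)\big)\to|A^\top\omega|^2=\omega^\top\Gamma(x)\omega\qquad(t\to0).
\]
Each of the three limits holds almost everywhere, hence in $\mu$-measure.
\end{proof}

\subsection{Recovering distances and edges}
Shortest paths face two dangers. They may change sheets at a self-intersection of $V$, and they may take a shortcut through a badly estimated row. We separate the sheets by their tangent planes, and discard rows whose estimates few other rows confirm. Put
\[
\Psi(y,G)=\Big(y,\ \prod_{\alpha}(1-y_\alpha)\,G\Big).
\]
Call an index $\alpha$ \emph{$\tau$-admissible} for $(y,G)$ if all eigenvalues of $G_{-\alpha}$ exceed $\tau$ and $y_\beta<1-\tau$ for every $\beta\ne\alpha$.

\paragraph{Stage 2 (parameters $\tau,b$).}
\begin{enumerate}
\item Keep row $i$ if $P_i$ has a $\tau$-admissible index $\alpha$ and more than $b^{2d+1}n$ rows $j$ satisfy $|P_j-P_i|\le b^2$. Choose one such $\alpha$ and put $|y|_i=|(\hat\Gamma_i)_{-\alpha}^{-1/2}\,y_{-\alpha}|$.
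\item Join a kept row $i$ to a kept row $j$ if $|\Psi(P_i)-\Psi(P_j)|\le b$. Give this arc the length $|Y_j-Y_i|_i+b^{3/2}$, and let $\hat d$ be the shortest path distance.
\item For a kept row $i$, put $\hat{\mathcal N}(i)=\{j:|Y_j-Y_i|\le r/b,\ |Y_j-Y_i|_i\le r\}$.
\end{enumerate}
The output for discarded rows is arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $\Psi\circ P$ extends to a Lipschitz map on $M$, since its second component vanishes on the sources. It is injective. Indeed, two distinct points with the same image lie outside the sources, by (G1). They then have the same $\Gamma$, so their differentials have the same range, contrary to (G2).

\emph{Choice of parameters.} Let $M_\tau$ be the open set of $x$ for which $P(x)$ has a $2\tau$-admissible index. This makes sense on $\partial B_\alpha$, because $\Gamma_{-\alpha}$ is smooth there. By (G1), $\Sigma$ is compact and $M_\tau$ increases to $M\setminus\Sigma$ as $\tau\downarrow0$.

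Any two points of $M\setminus\Sigma$ can be joined in $M\setminus\Sigma$ by curves of length arbitrarily close to their distance. To see this, foliate a thin tube around a minimizing geodesic by parallel curves; by (G3), almost all of them miss $\Sigma$. Fix a compact $K\subset\Mreg$ with $\mu(K)>1-\varepsilon/2$. By compactness, for small $\tau$ any two points of $K$ are joined in $M_\tau$ by a curve whose length exceeds their distance by at most $\varepsilon/2$.

Constants below depend on $\tau$ but not on $b$, and $b$ is small. Apply Proposition~\ref{prop:metric} with $\varepsilon_1=b^{2d+1}$, and call a row \emph{good} if $|P_i-P(X_i)|\le\varepsilon_1$.

\emph{Lower bound.} Every kept row is within $b^2$ of a good row. So there is $x_i\in M$ with $|P_i-P(x_i)|\le2b^2$, and we take $x_i=X_i$ when $i$ is good. If $i$ is joined to $j$, then the distance $d_g(x_i,x_j)$ tends to zero uniformly as $b\to0$, because $\Psi\circ P$ is a continuous injection of a compact space. The map $V_{-\alpha}$ is smooth on a ball of fixed radius around $x_i$, and $\Gamma_{-\alpha}^{-1/2}DV_{-\alpha}$ is a linear isometry at $x_i$. The arc therefore has length
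\begin{equation}\label{eq:arc}
(1+o_b(1))\,d_g(x_i,x_j)+b^{3/2}+O(b^2),
\end{equation}
where $o_b(1)\to0$ as $b\to0$. Summing along a path gives $\hat d(i,j)\ge(1-o_b(1))d_{ij}$ for good kept rows.

\emph{Upper bound.} For $x\in M_\tau$, the ball $B(x,b^2)$ contains a ball of radius $cb^2$ that misses the source boundaries and on which $P$ varies by at most $b^2/2$. This smaller ball holds at least $c'b^{2d}n>2b^{2d+1}n$ sample points. More than $b^{2d+1}n$ of them are good, and these confirm one another, so they are all kept. In the same way, every good row with $X_i\in K$ is kept.

Join two such rows by a curve as above, and divide it into $O(1/b)$ pieces of length at most $cb$. Choose a good kept row within $b^2$ of each division point. Consecutive rows are joined, since $\Psi\circ P$ is Lipschitz. By \eqref{eq:arc}, $\hat d(i,j)\le d_{ij}+\varepsilon/2+o_b(1)$. Hence $\hat d$ is $\varepsilon$-correct.

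\emph{Edges.} Take a random index $i$, and suppose it is good with $X_i\in K$. By Lemma~\ref{lem:local} with $R_0=1/b$, all but $O_P(1)$ members $j$ of $\hat{\mathcal N}(i)\cup\mathcal N(i)$ have $|\eta_j|\le b^2$ and have $d_{ij}/r$ bounded independently of $n$. For these $j$ and large $n$,
\[
|Y_j-Y_i|_i=(1+O(b^2))\,d_{ij}+O(b^2r).
\]
Those in $\mathcal N(i)$ also satisfy $|Y_j-Y_i|\le Cr\le r/b$. So such a $j$ is misclassified only if $|d_{ij}-r|\le Cb^2r$, which holds for at most $Cb^2N$ indices.
\end{proof}

\subsection{Laplacian eigenmaps}
\begin{corollary}\label{cor:eig}
Let $V=(\phi_1,\dots,\phi_m)$ consist of $L^2(\mu)$-normalized eigenfunctions of $L$ with simple eigenvalues, and suppose that almost every point is regular. Let $Y$ consist of the corresponding eigenvectors of $L_n$, with mean square one and matching signs. Then $Y$ is nearly harmonic. In particular, Stage~1 recovers $DV\,DV^\top$ from the eigenmap alone, in the sense of Proposition~\ref{prop:metric}.
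\end{corollary}

\begin{proof}
The $k$-th eigenvalue $\theta_{n,k}$ of $-L_n$ converges in probability to the $k$-th eigenvalue $\theta_k$ of $-L$. For the upper bound, use the eigenfunctions in the min-max principle and apply Lemma~\ref{lem:consist}. For the lower bound, Lemma~\ref{lem:interp} shows that the interpolants of the first $k$ eigenvectors have orthonormal subsequential limits in $L^2(\mu)$. By Lemma~\ref{lem:consist}, these are eigenfunctions with the limiting eigenvalues.

Let $\phi$ be a component of $V$, with eigenvalue $\theta_k$, and let $a_l$ be its coefficients in the eigenbasis of $L_n$. Lemma~\ref{lem:consist} says that $\sum_la_l^2(\theta_{n,l}-\theta_k)^2/(\theta_{n,l}+\rho)=O_P(1/N)$. Since $\theta_k$ is simple, $\sum_{l\ne k}a_l^2(\theta_{n,l}+\rho)=O_P(1/N)$. Also $\sum_la_l^2=1+O_P(n^{-1/2})$. This proves (H1). The eigenvector equation gives $|I_j|\le CNr|Y_j|$, which proves (H2).
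\end{proof}

\section{Limitations of the voltage representation}\label{sec:lower}
\subsection{Fewer than $d+1$ voltages}
A map from $M$ to $\R^d$ must fold. We show that the fluctuations, seen at a suitable accuracy $o(N^{-1/2})$, carry only $o(n)$ bits. This is too little to assign each point to its sheet.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Append $d-m$ smooth functions to $V$ to get $F:M\to\R^d$ of rank $d$ somewhere. By Sard's theorem, $F$ attains a value whose preimages are all nondegenerate and off the source boundaries. Their number is even, since the mod $2$ degree of $F$ is zero. Choose neighborhoods $U_1,U_2$ of two of them, which $F$ maps by bi-Lipschitz diffeomorphisms onto one ball $\Omega$. Take their diameters less than a quarter of their distance $\Delta$. Choose an open $U\supset\overline{U_1\cup U_2}$ at positive distance from the source boundaries. By Proposition~\ref{prop:energy}, $V_n=V+e$ near $\overline U$, where $e$ is bounded and $\E(e)=O_P(1/N)$.

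\emph{Step 1: the error varies little below the scale $r$.} Fix an integer $\ell$; constants in this step do not depend on it, once $n$ is large. Put $n_i=\sum_lk_{il}$ and $Q_i=\sum_lk_{il}(V(X_l)-V(X_i))$. If $X_i\in U$ and $d_{ij}\le r/\ell$, Kirchhoff's law gives
\[
e_i-e_j=\sum_l\Big(\frac{k_{il}}{n_i}-\frac{k_{jl}}{n_j}\Big)(e_l-e_i)+\Big(\frac{Q_i}{n_i}-\frac{Q_j}{n_j}\Big)+O(r^2).
\]
The two neighborhoods differ in at most $CN/\ell$ points. So the square of the first term is at most $C(\ell N)^{-1}\sum_{d_{il}\le2r}|e_l-e_i|^2$. The last sum has average $O_P(r^2)$ over $i$, by Lemma~\ref{lem:interp}.

The second term is at most $CN^{-1}(|Q_i-Q_j|+|Q_j|/\ell)$. Given $X_i$ and $X_j$, both $Q_j$ and $Q_i-Q_j$ are sums of independent terms and have mean $O(Nr^2+r)$. Their variances are at most $CNr^2$ and $CNr^2/\ell$, respectively. Since $r^4=o(r^2/N)$, the average of $|e_i-e_j|^2$ over these pairs is $O_P(r^2/(\ell N))$.

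\emph{Step 2: a short list of tables.} Interpolate $e$ as in Appendix~\ref{app:interp}, with $r/\ell$ in place of $r$. Round the $O((\ell/r)^d)$ coefficients to multiples of $1/n$, and add the result to $V$. This gives a map $W$ among at most $\exp(C\ell^dn\log n/N)$ possibilities. For fixed $\ell$, Lemma~\ref{lem:interp} gives $\|W-V\|_{W^{1,2}}=o_P(1)$, and Step~1 gives
\[
\frac1n\sum_{X_i\in U}|W(X_i)-(V_n)_i|^2=O_P\Big(\frac{r^2}{\ell N}\Big).
\]
Let $\ell\to\infty$ slowly. We obtain a deterministic list $\mathcal W_n$ of $e^{o(n)}$ maps, all within $o(1)$ of $V$ in $W^{1,2}$. With probability tending to one, some $W\in\mathcal W_n$ makes the last sum $o(r^2/N)$.

Define a table $Y^W$ as follows. Column $\alpha$ equals $W_\alpha$ in $U$, equals one in $B_\alpha\setminus U$, and obeys Kirchhoff's law elsewhere. Each column of $Y^W-V_n$ minimizes the energy given its values in $U\cup B_\alpha$. For the successful $W$, it follows that
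\[
\E(Y^W-V_n)\le\E\big((W-V_n)\one_U\big)\le\frac C{nr^2}\sum_{X_i\in U}|W(X_i)-(V_n)_i|^2=o(1/N).
\]
We give the algorithm this table, or $V_n$ if no $W$ succeeds.

\emph{Step 3: no table on the list identifies the sheets.} Fix $W\in\mathcal W_n$, and let $F^W$ be $F$ with $V$ replaced by $W$. The table $Y^W$ is determined by the points outside $U_1\cup U_2$ and the values $F^W(X_i)$ of the points inside.

By \eqref{eq:max} below, off a set of measure $o(1)$ the map $W-V$ has size, gradient and Lipschitz constant $o(1)$. On what remains of $U_1$, the map $F^W$ is thus injective, with Jacobian $1+o(1)$ times that of $F$. Its image lies within $o(1)$ of $\Omega$, and so covers all of $\Omega$ but measure $o(1)$. The same holds for $U_2$. Hence the images of $\mu|_{U_1}$ and $\mu|_{U_2}$ under $F^W$ have a common part of mass at least some $c_0>0$, independent of $W$ and $n$.

We can therefore generate the sample so that, independently with probability at least $2c_0$, a point chooses between $U_1$ and $U_2$ by a fair coin that does not affect $F^W(X_i)$. By Hoeffding's inequality, any rule that guesses the sheets from $Y^W$ makes at least $c_0n/4$ errors, except with probability $e^{-cn}$.

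Given an algorithm and an index $j$, consider the rule that guesses $X_i\in U_1$ when $\hat d(j,i)<\Delta/2$. By a union bound over $j$ and $W$, with probability tending to one all these rules make at least $c_0n/4$ errors. Take $\varepsilon<\min(c_0,\Delta,\mu(U_1))/4$. If $\hat d$ were $\varepsilon$-correct, there would be $j\in\mathcal I$ with $X_j\in U_1$, and its rule would make at most $\varepsilon n$ errors.
\end{proof}

\subsection{Voltages of lower accuracy}
\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Write $Lf=\operatorname{div}_\mu(\kappa\,df)$, where $\kappa=pg^{-1}$, and put $s_d=d(d+1)/2$. Choose a coordinate ball, away from the source boundaries, on which only $m'<s_d$ voltages are nonconstant. If $m<s_d$ any such ball will do, and otherwise we take it inside a source. On this ball consider the operator
\[
\mathcal T\Xi=\big(\operatorname{div}_\mu(\Xi\,dv_\alpha)\big)_\alpha
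\]
from symmetric tensors to $\R^{m'}$-valued functions.

We first find a compactly supported $\Xi\ne0$ with $\mathcal T\Xi=0$, using Gromov's device of passing to adjoints \cite[2.3.8]{Gro}. Let $\mathcal Q$ be a row of $s_d$ differential operators of order at most $k$. At each point, the condition $\mathcal Q\mathcal T^*=0$ consists of $m'\binom{k+1+d}d$ homogeneous linear equations in the $s_d\binom{k+d}d$ coefficients of $\mathcal Q$. For large $k$ there are more unknowns than equations. On an open set where the rank is maximal, there is then a smooth solution $\mathcal Q\ne0$. Take $\Xi=\mathcal Q^*f$ for a suitable compactly supported $f$.

For small $t$, put
\[
\kappa_t=\kappa+t\Xi,\qquad p_t=p\,\det(\kappa^{-1}\kappa_t)^{1/(d+2)},\qquad g_t=p_t\kappa_t^{-1}.
\]
Then $\mu$ has density $p_t$ with respect to $g_t$, and the limiting operator is $\operatorname{div}_\mu(\kappa_t\,d\,\cdot)$. The limiting voltages are unchanged. The volume $\int p_t^{-1}d\mu$ is strictly convex in $t$, by the strict concavity of $\log\det$. So we can choose $g'=g_t$ with a different volume.

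Fix a source, and let $w=v_n-v_n'$ be the difference of the two graph voltages. It vanishes on the source, so $\E(v_n,w)=\E'(v_n',w)=0$ and
\[
\E'(w)=(\E'-\E)(v_n,w).
\]
The form $\E'-\E$ involves only pairs within $Cr$ of the support of $\Xi$. There, by Proposition~\ref{prop:energy}, $v_n=f+e$, where $f$ is smooth on $M$, $Lf=L'f$, and $\E(e)=O_P(1/N)$. The energies $\E$ and $\E'$ are comparable, by Lemma~\ref{lem:interp}. Apply Lemma~\ref{lem:consist} to $f$ in both metrics, and Cauchy--Schwarz to $e$. This gives $\E'(w)\le O_P(N^{-1/2})\,\E'(w)^{1/2}$, as required.

Finally, $g\ne g'$, so the two distance functions differ by a fixed amount on a product of two open sets. Each of these holds a fixed fraction of the sample.
\end{proof}

\section{A note on computation}\label{sec:comp}
The energy norm is the norm in which fast Laplacian solvers state their error. They reach accuracy $\delta$ in time nearly linear in the number of edges, times $\log(1/\delta)$ \cite{ST}. Rounding every entry by $o(r/\sqrt N)$ adds energy $o(1/N)$. So Theorem~\ref{thm:main} needs $d+1$ independent sparse linear solves and $O(\log n)$ bits per entry. Decoding takes $O(n^2)$ operations for Stage~1, followed by one all-pairs shortest path computation.

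\section{Conclusion and open questions}\label{sec:future}
A table of $d+1$ grounded voltages retains the geodesic distances, the density and almost all of the neighborhood graph. It does so through sampling fluctuations that the large sample limit discards. One consequence is that releasing such a table at high accuracy releases most of the graph.

Three questions remain. First, our results are asymptotic, and we give neither rates nor a data-driven choice of the tuning parameters. Second, the proofs use \eqref{eq:regime}; at bounded degree the fluctuations are no longer small, and we do not expect \eqref{eq:S} to hold. Third, on an arbitrary manifold we prove general position only after a small random perturbation of the sources. We do not know whether exact geodesic balls with random centers always suffice.

\appendix
\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}
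We use unique continuation \cite{Aro}: a solution of $Lu=\rho u$ on a connected open set vanishes identically if it vanishes to infinite order at a point. In particular, the zero set of a nonzero solution is null. We also use the following fact.
\begin{itemize}
\item[$(*)$] If $u$ is a nonzero distribution with finite support, then $(\rho-L)u$ has order at least two.
\end{itemize}

\paragraph{Condition (G1).} Let $G$ be the Green function of $\rho-L$. For $0\ne\xi\in T_xM$, the function $y\mapsto d_xG(x,y)\xi$ is a solution on the connected set $M\setminus\{x\}$. It is nonzero by $(*)$, so its zero set is null. Choosing the landmarks one at a time, we see that for almost every choice the $d$ differentials of $G(\cdot,y_\beta)$, $\beta\ne\alpha$, are independent at $y_\alpha$. These functions then form a chart on a closed ball around $y_\alpha$.

Now $(\rho-L)v_\beta$ is a positive measure on $B_\beta$. So a constant multiple of $v_\beta$ is an average of $G(\cdot,y)$ over $y\in B_\beta$. As $r_s\to0$, it converges to $G(\cdot,y_\beta)$ in $C^1$ on that ball, uniformly in the shape of $B_\beta$. This gives (G1).

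\paragraph{Varying a source.} Away from its source, $v_\alpha$ depends smoothly on any finite set of the $t_{\alpha j}$, as one sees by pulling the equation back to a fixed domain. The derivative $\dot v_j=\partial v_\alpha/\partial t_{\alpha j}$ solves $L\dot v_j=\rho\dot v_j$ outside $B_\alpha$. Its boundary value is $-r_sf_j\partial_sv_\alpha$, and the radial derivative $\partial_sv_\alpha$ is nowhere zero by Hopf's lemma. These boundary values have dense span in $C(\partial B_\alpha)$.

Let $\nu$ be either $\delta_x-\delta_y$ with $x\ne y$, or a nonzero directional derivative at $x$, with support outside $B_\alpha$. We claim that $\nu(\dot v_j)\ne0$ for some $j$. Otherwise, solve $(\rho-L)u=\nu$ outside $B_\alpha$ with $u=0$ on $\partial B_\alpha$. Green's identity shows that the normal derivative of $u$ vanishes too. Extend $u$ by zero. Unique continuation shows that it has finite support, contrary to $(*)$.

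\paragraph{Conditions (G2) and (G3).} Fix $J$ and condition on the $t_{\alpha j}$ with $j>J$. Consider the triples $(t,x,y)$, with $x\ne y$ outside the sources, such that for each $\alpha$ the claim holds for $\delta_x-\delta_y$ with some $j\le J$. On this open set, $(t,x,y)\mapsto V(x)-V(y)$ is a submersion. By Sard's theorem, for almost every $t$, zero is a regular value on the corresponding slice. As $J$ varies these slices cover all pairs, so (G2) holds almost surely.

The same argument applies to $(x,\xi)\mapsto DV(x)\xi$ on the unit tangent bundle. Almost surely its zero set is a manifold of dimension $(2d-1)-(d+1)=d-2$. Its projection is $\Sigma$, which proves (G3). \qed

\section{Proofs from Section~\ref{sec:analysis}}\label{app:analysis}
\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator on $M$. It is bounded on $L^2$, and for smooth $f$ (see \cite{HK}),
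\begin{equation}\label{eq:max}
|f(x)-f(y)|\le C\,d_g(x,y)\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(y)\big).
\end{equation}
Let $a$ range over a maximal $r/20$-separated subset of $M$. Take a smooth partition of unity $\psi_a$, supported in $B(a,r/10)$, with $|\nabla\psi_a|\le C/r$. Let $w_a$ be the mean of $w$ over the nodes in that ball, and put $\tilde w=\sum_aw_a\psi_a$.

If $d_g(a,a')\le r/2$, all nodes in the two balls are adjacent. By Jensen's inequality, $|w_a-w_{a'}|^2$ is at most $CN^{-2}$ times the sum of $|w_i-w_j|^2$ over these edges. Using chains of bounded length for more distant pairs, we get
\begin{equation}\label{eq:net}
r^d\sum_a|w_a|^2+r^{d-2}\sum_{d_g(a,a')\le3r}|w_a-w_{a'}|^2\le C\E(w).
\end{equation}
Jensen's inequality also gives $|w_i-\tilde w(X_i)|^2\le CN^{-1}\sum_jk_{ij}|w_i-w_j|^2$. These two bounds control the first two terms in the lemma.

Let $\gamma(x)=r^{-1}\max\{|w_a-w_{a'}|:a,a'\in B(x,r)\}$. Then $\int\gamma^2\le C\E(w)$, and $|\nabla\tilde w|\le C\gamma(x)$ on $B(x,r/2)$. Treating radii below and above $r/4$ separately, we get $\mathcal M|\nabla\tilde w|(X_i)\le C\mathcal M\gamma(x)$ for almost every $x\in B(X_i,r/4)$. Averaging over $x$ and $i$ gives
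\[
\frac1n\sum_i\big(\mathcal M|\nabla\tilde w|(X_i)\big)^2\le C\int(\mathcal M\gamma)^2\le C\E(w).
\]
By \eqref{eq:max}, we can take $D_i=C\mathcal M|\nabla\tilde w|(X_i)+|w_i-\tilde w(X_i)|/r$. \qed

\subsection{Proof of Lemma~\ref{lem:consist}}
Write $\ell(w)=\frac1n\sum_iw_i(Lf-L_nf)(X_i)$, and let $\E(w)\le1$. Given $X_i$, the variable $(L_nf)_i$ has mean $Lf(X_i)+O(r)$ and variance at most $C/(Nr^2)$. Lemma~\ref{lem:interp} and Cauchy--Schwarz give $\ell(w-\tilde w)=O_P(N^{-1/2})$, uniformly in $w$.

For the smooth part, the identity $\sum_a\psi_a=1$ gives
\[
\ell(\tilde w)=\sum_{a,a'}(w_{a'}-w_a)U_{aa'}+\sum_aw_aZ_a ,
\]
where $Z_a=\frac1n\sum_i(\psi_aLf)(X_i)$ and
\[
U_{aa'}=\frac1{2c_dnNr^2}\sum_{i,j}k_{ij}\,\psi_a(X_i)\big(f(X_i)-f(X_j)\big)\big(\psi_{a'}(X_i)-\psi_{a'}(X_j)\big).
\]
These variables do not depend on $w$, and $U_{aa'}=0$ unless $d_g(a,a')\le3r$. Each term of the double sum is $O(r)$ and vanishes unless both points are within $2r$ of $a$. Terms with disjoint indices are independent, so the double sum has variance at most $Cr^2N^3$. Thus
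\[
\operatorname{Var}U_{aa'}\le Cr^{2d-2}/N,\qquad \operatorname{Var}Z_a\le Cr^{2d}/N.
\]
There are $O(r^{-d})$ nonzero variables. By \eqref{eq:net} and Cauchy--Schwarz, replacing them by their means changes $\ell(\tilde w)$ by $O_P(N^{-1/2})$, uniformly in $w$. The result is $\int\tilde w\,\big(Lf-(1-\frac1n)L_rf\big)\,d\mu$. By \eqref{eq:Lr} and \eqref{eq:regime}, this is $O(r)=o(N^{-1/2})$. \qed

\subsection{Proof of Proposition~\ref{prop:energy}}
Fix a source $B$, with graph voltage $v_n$ and limiting voltage $v$. Let $f$ be a smooth function on $M$ that equals $v$ outside $B$. Let $u$ equal $f$ at the nodes in $B$ and satisfy $L_nu=\rho u$ at the others. Then $w=u-f$ vanishes in $B$, so
\[
\E(w)=-\E(f,w)=\frac1n\sum_iw_i(L_nf-Lf)(X_i).
\]
Lemma~\ref{lem:consist} gives $\E(w)=O_P(1/N)$.

The difference $v_n-u$ obeys Kirchhoff's law outside $B$. At the nodes of $B$ that have a neighbor outside, it equals $1-f=O(r)$. By the maximum principle it is $O(r)$ outside $B$. Put $\zeta=(v_n-u)\one_{M\setminus B}$, so that $v_n-v=w+\zeta$.

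Take a smooth cutoff $\theta$ that vanishes near $B$ and equals one outside a slightly larger neighborhood of $B$. Then
\[
\E(\theta\zeta)=\E(\zeta,\theta^2\zeta)+\frac1{2c_dnNr^2}\sum_{i,j}k_{ij}\zeta_i\zeta_j(\theta_i-\theta_j)^2\le Cr^2=o(1/N),
\]
since the first term vanishes for small $r$. Set $e=w+\theta\zeta$ and $z=(1-\theta)\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
Apply Lemma~\ref{lem:interp} to $e$, so that $\frac1n\sum_jD_j^2=O_P(1/N)$. Then
\[
\Theta^2\le2\sum_j(D_i^2+D_j^2)(1+d_{ij}/r)^{-d-1}.
\]
The weights on the right have row and column sums at most $CN$. So $\Theta^2$ has average $O_P(1)$ over $i$.

By compactness, there is $c>0$ with $|V(y)-V(x)|\ge c\,d_g(x,y)$ for all $x\in K$ and $y\in M$. Call $j$ \emph{tame} if $D_j\le c/4$. Only $O_P(n/N)$ indices are not tame. If $i$ and $j$ are tame and $X_i\in K$, then
\[
|Y_j-Y_i|\ge\tfrac c2\,d_{ij}-Cr .
\]
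So for tame $i$ and large $C_0$, no index $j$ counted in the lemma is tame. The same inequality shows that a ball of radius $R_0r$ in $\R^m$ holds at most $CN$ tame rows from $K$. Each index that is not tame is therefore counted for at most $CN$ tame $i$. The total count over tame $i$ is $O_P(n)$, and a random $i$ is tame with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:fluct}}
We do not need to construct the corrector. The statistic depends on it through one linear functional, which we evaluate by testing Kirchhoff's law.

Fix a compact $K\subset\Mreg$ and a uniformly random index $i$, and work on the event $x=X_i\in K$. Identify $T_xM$ with $\R^d$ by a measurable choice of orthonormal frame. Write $A=DV(x)$, $H=H_x$, $p=p(x)$ and $u_j=r^{-1}\exp_x^{-1}X_j$. For bounded $u_j$, (H1) gives
\begin{equation}\label{eq:lin}
(Y_j-Y_i)/r=Au_j+\eta_j+O(r).
\end{equation}
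For $f:\R^d\to\R^m$, define
\[
\Phi(f)=\sum_jf(u_j)\cdot\eta_j,\qquad\|f\|_*^2=\int|f(u)|^2(1+|u|)^{d+3}\,du .
\]
If $f$ is Riemann integrable with compact support, Cauchy--Schwarz gives
\begin{equation}\label{eq:Phi}
|\Phi(f)|\le C\,\Theta\sqrt N\,\big(\|f\|_*+o(1)\big).
\end{equation}
We will repeatedly use $\Theta=O_P(1)$ and $Nr=o(\sqrt N)$.

\paragraph{Step 1: linearization.} Let $q(u)=(\nabla h)(Au)$. This function is even and compactly supported, and $A^\top q=\nabla H$. By Lemma~\ref{lem:local}, the indices with $d_{ij}>C_0r$ contribute $O_P(1)$ to the sums in \eqref{eq:T}. For the others, use \eqref{eq:lin} and Taylor's formula. The remainders total at most $C(Nr+\Theta^2)$. Hence
\begin{equation}\label{eq:num}
\sum_jh\Big(\frac{Y_j-Y_i}r\Big)=\sum_jH(u_j)+\Phi(q)+o_P(\sqrt N).
\end{equation}
Similarly, the sum in the denominator of \eqref{eq:T} equals $Np\int H^2+o_P(N)$.

\paragraph{Step 2: testing Kirchhoff's law.} Put
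\[
J(u)=\one_\B(u)\,Au,\qquad \Lambda\chi(u)=\int_\B\big(\chi(u+y)-\chi(u)\big)\,dy .
\]
The operator $\Lambda$ has Fourier multiplier $-\lambda$. Averaging (H2) over $i$ shows that $I_i$ and $N^{-1}\sum_{|u_j|\le C}|I_j|$ are $o_P(\sqrt N)$. Inserting \eqref{eq:lin} into $I_i$ gives, for bounded $\gamma\in\R^m$,
\begin{equation}\label{eq:k1}
\Phi(\gamma\one_\B)=-\sum_j\gamma\cdot J(u_j)+o_P(\sqrt N).
\end{equation}
Next, let $\chi\in C_c^\infty(\R^d;\R^m)$. Inserting \eqref{eq:lin} into $(Np)^{-1}\sum_j\chi(u_j)\cdot I_j$ and summing by parts gives
\[
\frac1{Np}\sum_{j,l}k_{jl}\,\chi(u_j)\cdot A(u_l-u_j)
+\sum_j\eta_j\cdot\frac1{Np}\sum_lk_{jl}\big(\chi(u_l)-\chi(u_j)\big)=o_P(\sqrt N).
\]
The coefficient of $\eta_j$ is $\Lambda\chi(u_j)+o(1)$, uniformly, and it vanishes for large $|u_j|$. So the second term is $\Phi(\Lambda\chi)+o_P(\sqrt N)$.

The first term depends only on the sample. Condition on $X_i=x$; the summands that involve the index $i$ contribute $O(1)$. What remains is a double sum over i.i.d.\ points. Split it into its mean, its two centered one-point projections and a degenerate remainder (the Hoeffding decomposition). In the coordinates $u$, the measure $n\mu$ is $Np(1+O(r))\,du$, and distances divided by $r$ are Euclidean up to $O(r^2)$.
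\begin{itemize}
\item Integrating out $X_l$ gives $O(r)$ for each $j$, since $\int J=0$. In particular, the mean is $O(Nr)$.
\item Integrating out $X_j$ gives $(\chi*J)(u_l)+O(r)$, where $(\chi*J)(u)=\int\chi(y)\cdot J(u-y)\,dy$ has integral zero.
\item The degenerate remainder has variance at most $CN^{-2}n^2r^{2d}=O(1)$.
\end{itemize}
The $O(r)$ errors vanish for large $|u|$. So the first term is $\sum_l(\chi*J)(u_l)+O_P(1+Nr)$, and
\begin{equation}\label{eq:k2}
\Phi(\Lambda\chi)=-\sum_j(\chi*J)(u_j)+o_P(\sqrt N).
\end{equation}

\paragraph{Step 3: these tests suffice.} Take $\gamma=|\B|^{-1}\int q$. We claim that
\[
\zeta=q-\gamma\one_\B-\Lambda\chi
\]
can be made arbitrarily small in $\|\cdot\|_*$. Let $\phi$ be an element of the dual space that annihilates every $\Lambda\chi$. Thus $\int|\phi|^2(1+|u|)^{-d-3}<\infty$ and $\lambda\hat\phi=0$ as tempered distributions. Since $\lambda$ vanishes only at the origin, $\phi$ is a polynomial. The growth condition forces it to be affine. The function $q-\gamma\one_\B$ is even and has integral zero, so $\phi$ annihilates it. The claim follows from the Hahn--Banach theorem.

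Fix $\varepsilon>0$ and choose $\chi$ with $\|\zeta\|_*\le\varepsilon$. As $x\in K$ and the frame vary, $q-\gamma\one_\B$ stays in a compact set. So finitely many $\chi$ suffice, and \eqref{eq:k2} applies to a measurable choice among them. Put $f=H-\gamma\cdot J-\chi*J$. Combining \eqref{eq:Phi}--\eqref{eq:k2} gives
\begin{equation}\label{eq:final}
\Big|\sum_jh\Big(\frac{Y_j-Y_i}r\Big)-\sum_jf(u_j)\Big|\le\big(C\varepsilon\Theta+o_P(1)\big)\sqrt N,
\end{equation}
with $C$ independent of $\varepsilon$.

\paragraph{Step 4: the variance.} Use the convention $\hat f(\xi)=\int f(u)e^{-\mathrm i\xi\cdot u}du$. Then
\[
\hat J=-\mathrm iA\nabla\lambda,\qquad
\gamma+\hat\chi=\frac{\hat\zeta-\hat q+\hat q(0)}\lambda,\qquad
A^\top\hat q=\mathrm i\xi\hat H .
\]
Therefore
\[
\hat f=\Big(1+\frac{\xi\cdot\nabla\lambda}\lambda\Big)\hat H+\mathrm i\,\frac{\nabla\lambda\cdot A^\top\hat\zeta}\lambda .
\]
We have $|\nabla\lambda|/\lambda\le C(1+|\xi|^{-1})$ and $\|\zeta\|_2\le\varepsilon$. Since $\int\zeta=0$, we also have $|\hat\zeta(\xi)|\le|\xi|\int|u||\zeta|\le C\varepsilon|\xi|$. So the last term has $L^2$ norm at most $C\varepsilon$, and
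\[
\big|\,\|f\|_2-\sigma_h(x)\|H\|_2\,\big|\le C\varepsilon .
\]

\paragraph{Step 5: the limit.} The function $f$ is bounded, compactly supported and has integral zero. Given $X_i=x$, the sum $\sum_jf(u_j)$ therefore has mean $O(1+Nr)$. By Lindeberg's theorem, $(Np)^{-1/2}\sum_jf(u_j)$ converges to a centered normal variable with variance $\|f\|_2^2$. For two distinct centers the supports are eventually disjoint, and the covariance of the normalized sums tends to zero. So they converge jointly to independent normal variables.

Take two independent random indices $i,i'$. Use \eqref{eq:final}, let $\varepsilon\to0$, and then let $\mu(K)\to1$. It follows that $(X_i,T_i)$ and $(X_{i'},T_{i'})$ converge jointly in law to independent copies of $(X,\sigma_h(X)Z)$. For bounded continuous $\psi$, the average $\frac1n\sum_i\psi(X_i,T_i)$ thus has the stated limiting mean and vanishing variance. \qed

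\end{document}
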